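\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\eMAP}{\epsilon_{\mathrm{MAP}}}
\newcommand{\eSC}{\epsilon_{\mathrm{BP}}^{(\mathrm{SC})}}
\renewcommand{\abstractname}{Summary}

\title{Threshold Improvement beyond the MAP Threshold for\\
Regular LDPC Codes of Large Degree and Logarithmic Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial coupling raises the belief-propagation (BP) threshold of a random
regular low-density parity-check (LDPC) ensemble to its maximum-a-posteriori
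(MAP) threshold. Takeuchi, Tanaka and Kawabata left open whether the coupled BP
threshold equals the optimal threshold for every graphical model. We show that
it does not, even for regular codes of logarithmic girth. The main result holds
for all sufficiently large fixed degrees $l<r$ and all large lengths $N$: every
full-rank binary $(Nl/r)\times N$ matrix with row and column weights at most
$l^{\gamma}$ is within rank $l^{-\gamma}N$ of an $(l,r)$-regular matrix of
logarithmic girth and almost full rank. Here $\gamma>0$ is an absolute constant.
It follows that, at every rational rate and for large enough degrees, there are
regular codes of logarithmic girth whose MAP threshold on the erasure channel is
arbitrarily close to zero, while their spatially-coupled versions have a BP
threshold arbitrarily close to the Shannon limit.
\end{abstract}

\section{Introduction}\label{sec1}
Low-density parity-check (LDPC) convolutional codes~\cite{FZ} are chains of
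LDPC block codes in which nearby copies exchange edges. Kudekar, Richardson and
Urbanke~\cite{KRU11} proved that, on the binary erasure channel (BEC), the
belief-propagation (BP) threshold of a long and widely coupled chain approaches
the maximum-a-posteriori (MAP) threshold of the underlying random regular
ensemble. This threshold saturation was later extended to general scalar
recursions~\cite{Yedla} and to binary memoryless symmetric (BMS)
channels~\cite{KRU13,Kumar,GMU}.

Takeuchi, Tanaka and Kawabata~\cite{TTK} explained the phenomenon by a
potential function: the coupled threshold is the point at which two wells have
equal depth. They used the weaker term ``threshold improvement,'' and in their
Remark~1 they left open whether this point is the optimal threshold for
\emph{every} graphical model. The potential is computed from density evolution
(DE), so the question has real content when DE is exact, that is, when the graph
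has no short cycles. For regular LDPC codes of growing girth, the area-theorem
argument of~\cite{MMU} shows that the MAP threshold is at most the coupled BP
threshold. The proofs of equality in~\cite{MMU,GMU} use the randomness of the
graph.

This paper shows that equality fails without that randomness. We prove that,
for large fixed degrees, regular codes of logarithmic girth can imitate any
sufficiently sparse code of the same rate: the two parity-check matrices differ
by a matrix of small rank. Their conditional entropies are then close on all BMS
channels at once. DE sees none of this, and the coupled code behaves as if the
graph were random. Imitating a useless code gives a MAP threshold near zero
together with a coupled BP threshold near the Shannon limit. Thus coupling can
\emph{overshoot} the optimal threshold, and the potential function does not
determine optimal performance on a locally tree-like graph. The required degrees
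are very large, and we prove nothing about small degrees such as $(3,6)$.

The main ingredient is a family of binary matrices with fixed row and column
weight, logarithmic girth, and rank an arbitrarily small fraction of their size.
Over the rationals no such family exists, by L\"uck's approximation
theorem~\cite{Luck,ATV}; see~\cite{GS} for the corresponding question over
finite fields. The closest constructions that we know of are finite-geometry
codes~\cite{KLF} and lifted codes~\cite{GKS}, which have very many redundant
checks but contain short cycles, and algebraic Tanner codes whose dimension
beats the count of constraints~\cite{KT}.

Our construction borrows several ideas. It is a Lang covering~\cite{Lang}
modeled on Drinfeld's moduli of $F$-sheaves~\cite{Drinfeld}, and it was
suggested by the configurations of rational curves on Hilbert modular surfaces
in positive characteristic~\cite{BG}. The girth bound follows the method of
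Margulis~\cite{Margulis}. The rank bound combines Frobenius splitting~\cite{MR},
a lifting estimate in the spirit of Fontaine's ramification
bound~\cite{Fontaine}, and the digit argument of Guo, Kopparty and
Sudan~\cite{GKS}. The edge exchanges are of Erd\H{o}s--Sachs type~\cite{ES}.
All of these arguments are given in full below.

Section~\ref{sec2} reviews BP and MAP decoding without coupling, and
Section~\ref{sec3} defines the coupled version of a given code. The main result
is stated and proved in Section~\ref{sec4}. The matrices of small rank are
constructed in Section~\ref{sec5}.

\section{Codes without Spatial Coupling}\label{sec2}
\subsection{Density Evolution and Potential}
A binary $M\times N$ matrix $H$ is $(l,r)$-regular if every column has $l$ ones
and every row has $r$ ones. We assume $3\le l<r$ and write $R=1-l/r$ for the
design rate. The girth of $H$ is that of its Tanner graph, the bipartite graph
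on rows and columns. Ranks are taken over $\F_2$.

If the girth tends to infinity, BP over the BEC with erasure probability
$\epsilon$ is described by the DE equation~\cite{RU}
\[
y_{t+1}=\epsilon\,\psi(y_t)^{l-1},\qquad \psi(y)=1-(1-y)^{r-1}.
\]
Following~\cite{Yedla}, define the potential and its threshold by
\[
U(y;\epsilon)=\int_0^y\{z-\epsilon\psi(z)^{l-1}\}\psi'(z)\,dz,\qquad
\epsilon^*=\sup\{\epsilon: U(\cdot\,;\epsilon)\ge0\text{ on }[0,1]\}.
\]
The value $\epsilon^*$ is the MAP threshold of the random regular
ensemble~\cite{MMU,Yedla}. It is well known to approach the Shannon limit
$1-R$. We record a uniform version.

\begin{lemma}\label{lem:pot}
$\epsilon^*\ge(1-R)\{1-O(l^{-1}\log l)\}$, with an absolute implied constant.
\end{lemma}
\begin{proof}
With $v=\psi(y)$ we have $U=\int_0^v z(s)\,ds-\epsilon v^l/l$, where
$z(s)=1-(1-s)^{1/(r-1)}$. This function satisfies $\int_0^1z=1/r$ and
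$s\le(r-1)z(s)\le-\ln(1-s)$. If $v^{l-2}\le1/2$, then
$\int_0^vz\ge v^2/(2r)\ge v^l/r$. Otherwise $1-v=O(1/l)$, and
$\int_0^vz\ge\{1-O(l^{-1}\log l)\}/r$. Both cases give $U\ge0$ in the stated
range.
\end{proof}

\subsection{Optimal Performance of a Given Code}
Let a uniformly random codeword $X\in\ker H$ be sent over a BMS channel $W$,
with output $Y$. Write
\[
\mathsf e(H,W)=\frac1N\,\mathcal H(X\mid Y)
\]
for the conditional entropy in bits per symbol. The MAP threshold $\eMAP$ of a
sequence of codes is the supremum of those $\epsilon$ for which
$\mathsf e(H,\mathrm{BEC}(\epsilon))\to0$. The bit erasure probability of MAP
decoding is at least $\mathsf e$, so no decoder drives it to zero above
$\eMAP$.

\begin{lemma}\label{lem:ent}
If $H$ and $H_0$ are binary $M\times N$ matrices, then for every BMS channel
$W$,
\[
|\mathsf e(H,W)-\mathsf e(H_0,W)|\le \rank(H-H_0)/N .
\]
\end{lemma}
\begin{proof}
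Send a uniformly random $Z\in\F_2^N$ over $W$, with output $Y$. By symmetry all
cosets of a linear code have the same conditional entropy, so
$N\mathsf e(H,W)=\mathcal H(Z\mid Y,HZ)$, and likewise for $H_0$. Each of $HZ$
and $H_0Z$ is determined by the other together with $(H-H_0)Z$. The entropy of
the last vector is $\rank(H-H_0)$.
\end{proof}

\section{Spatially-Coupled Codes}\label{sec3}
We couple a \emph{given} $(l,r)$-regular matrix $H$. Fix a length $L$ and a
width $w$. Place a copy of the columns at each position $i\in\{-L,\dots,L\}$
and a copy of the rows at each position $i\in\{-L,\dots,L+w-1\}$. Give each edge
of $H$ an independent uniform delay $\delta\in\{0,\dots,w-1\}$. For every $i$,
join the copy of its column at position $i$ to the copy of its row at position
$i+\delta$. The resulting code has rate at least $1-(l/r)(2L+w)/(2L+1)$, a bound
that tends to $R$ as $L\to\infty$.

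Suppose that the girth of $H$ tends to infinity. A computation tree of fixed
depth then projects injectively to the Tanner graph of $H$, so its delays are
independent. The erasure probabilities of the BP messages therefore obey
\begin{equation}\label{eq:sc}
y_{i,t+1}=\epsilon\Bigg\{\frac1w\sum_{j=0}^{w-1}
\psi\Bigg(\frac1w\sum_{j'=0}^{w-1}y_{i+j-j',t}\Bigg)\Bigg\}^{l-1},
\qquad |i|\le L,
\end{equation}
with $y_{i,t}=0$ for $|i|>L$. This is the usual coupled DE equation
of~\cite{KRU11}.

Let $\eSC$ be the supremum of those $\epsilon$ for which, for all large $w$ and
every $L$, the recursion (\ref{eq:sc}) converges to zero. Below $\eSC$ the
expected bit erasure probability of BP vanishes, when first $N$ and then the
number of iterations tend to infinity. Yedla et al.~\cite[Theorem~1 and
Corollary~1]{Yedla} proved that, for each $\epsilon<\epsilon^*$, the recursion
converges to zero once $w$ exceeds a bound independent of $L$. Hence
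\begin{equation}\label{eq:sat}
\eSC\ge\epsilon^* .
\end{equation}
In fact equality holds~\cite{KRU11}. Only the degrees of $H$ and its growing
girth enter (\ref{eq:sat}).

\section{Main Result}\label{sec4}
\begin{definition}
A sequence of $(l,r)$-regular matrices with $N\to\infty$ is called
\emph{tree-like} if its girth is $\Omega(\log N)$ and the rate of its codes
tends to $R=1-l/r$.
\end{definition}

The condition on the rate excludes examples that decode badly only because
their true rate exceeds the design rate.

\begin{theorem}\label{th1}
There are absolute constants $\gamma>0$ and $l_0$ with the following property.
For all $r>l\ge l_0$ there are $\theta>0$ and $N_0$ such that, whenever
$N\ge N_0$ and $M=Nl/r$ is an integer, the following holds. Let $H_0$ be any
binary $M\times N$ matrix of rank $M$ with at most $l^\gamma$ ones in each row
and each column. Then there is an $(l,r)$-regular $M\times N$ matrix $H$ with
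\begin{enumerate}
\item[(i)] girth at least $\theta\log N$,
\item[(ii)] $\rank H\ge M-3\sqrt N$,
\item[(iii)] $\rank(H-H_0)\le l^{-\gamma}N$.
\end{enumerate}
\end{theorem}

We first draw the consequences for decoding. The matrix $H_0$ may be full of
short cycles, and it may have a bounded minimum distance.

\begin{corollary}\label{cor1}
Let $r>l\ge l_0$, and let $A$ be a parity-check matrix of any binary linear code
of rate $R=1-l/r$ and length at most $l^\gamma$. There is a tree-like sequence
of $(l,r)$-regular matrices $H$ such that
\[
|\mathsf e(H,W)-\mathsf e(A,W)|\le l^{-\gamma}
\quad\text{for every BMS channel }W.
\]
\end{corollary}
\begin{proof}
Remove redundant rows from $A$, and let $H_0$ be a direct sum of many copies of
the result. Apply Theorem~\ref{th1} and Lemma~\ref{lem:ent}.
\end{proof}

\begin{corollary}\label{cor2}
Let $r>l\ge l_0$. There is a tree-like sequence of $(l,r)$-regular matrices
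with
\[
\eMAP\le\frac{l^{-\gamma}}{R},\qquad
\eSC\ge(1-R)\{1-O(l^{-1}\log l)\}.
\]
On every BMS channel $W$ of capacity $I(W)$, the same codes satisfy
$\mathsf e(H,W)\ge R\{1-I(W)\}-l^{-\gamma}$.
\end{corollary}
\begin{proof}
Take $H_0=[\,I_M\ \ 0\,]$. Its code consists of $M$ zeros followed by $RN$
uncoded bits, so $\mathsf e(H_0,W)=R\{1-I(W)\}$. Theorem~\ref{th1} and
Lemma~\ref{lem:ent} give the entropy bound, and hence the bound on $\eMAP$. The
bound on $\eSC$ is (\ref{eq:sat}) combined with Lemma~\ref{lem:pot}.
\end{proof}

Now fix a rational rate $R\in(0,1)$ and let $l$ grow. In Corollary~\ref{cor2},
$\eMAP$ tends to $0$ while $\eSC$ tends to $1-R$. This answers the question
of~\cite{TTK} in the negative, by asymptotically the largest possible margin.
Corollary~\ref{cor1} says more. Every linear code of rate $R$ is eventually
short enough for it to apply. So regularity and logarithmic girth, taken over
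all degrees, impose no constraint on the approximate conditional entropy beyond
those that all linear codes of rate $R$ obey.

\begin{remark}
The polynomial decay in Corollary~\ref{cor2} cannot be improved at fixed rate,
apart from the exponent. Indeed $\epsilon\psi(y)^{l-1}\le\epsilon(r-1)y$, so
uncoupled BP already gives $\eMAP\ge1/(r-1)$. We have not tried to optimize
$\gamma$ or $l_0$.
\end{remark}

The proof of Theorem~\ref{th1} rests on the following proposition, which is
proved in Section~\ref{sec5}.

\begin{proposition}\label{prop1}
There is an absolute constant $\gamma_0\in(0,1]$ such that the following holds
for every sufficiently large power $q$ of two and every $n\ge2$. There is a
square binary matrix $J$ of size $n_0\le q^{64n}$, with $Q=q^2$ ones in each row
and each column, whose girth is at least $n$ and whose rank is at most
$q^{-\gamma_0}n_0$.
\end{proposition}

The idea is to add randomly placed copies of $J$ to $H_0$ in such a way that
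they cancel the ones of $H_0$. What remains has almost no short cycles.

\begin{proof}[Proof of Theorem~\ref{th1}]
Put $\gamma=\gamma_0/6$, and let $Q=q^2$ be the largest power of four not
exceeding $l^{1-\gamma_0/5}$. If $l_0$ is large, then Proposition~\ref{prop1}
applies to $q$, and
\begin{equation}\label{eq:par}
\frac{l}{Q-1}\ge l^{\gamma},\qquad 6Q\le l,\qquad
\frac{l\,q^{-\gamma_0}}{Q-1}+\frac{6Q}{l}\le\frac{l^{-\gamma}}{3},
\end{equation}
because the left side of the last inequality is $O(l^{-\gamma_0/5})$. In the
rest of this proof, implied constants depend only on $l$ and $r$, and $N$ is
large.

Let $n$ be the largest integer with $q^{64n}\le\sqrt N$, and take $J$ from
Proposition~\ref{prop1}. A regular bipartite graph has a perfect matching, so we
may assume that the diagonal of $J$ consists of ones. Put
$\Gamma=\lceil\theta\log N\rceil$. Call two vertices or edges \emph{far} if
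their distance in the current graph is at least $\Gamma$. We take $\theta$ so
small that $2\Gamma<n$, and that in any graph with degrees at most $r$, at most
$\sqrt N$ vertices and at most $\sqrt N$ edges fail to be far from a given
vertex or edge. One more smallness condition on $\theta$ appears in Step~2.

\medskip\noindent\emph{Step 1: Matchings.}
Let $a$ be the largest integer with $ar\le(1-3Q/l)N$. Call the first $al$ rows
and the first $ar$ columns \emph{inner}, and the others \emph{free}. There are
at most $6QN/l+O(1)$ free rows and columns in total. In an $(l,r)$-regular graph
the free rows carry $(N-ar)l\ge3QN$ edges, and so do the free columns.

Start from the Tanner graph of $H_0$ restricted to the inner vertices. Add pairs
of parallel edges between inner vertices for as long as column degrees stay at
most $l/(Q-1)$ and row degrees stay at most $r/(Q-1)$. By (\ref{eq:par}) these
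bounds hold at the start. At the end, all inner rows or all inner columns are
within $2$ of their bound. The number $m_0$ of edges therefore satisfies
\begin{equation}\label{eq:edges}
alr-2QN\le(Q-1)m_0\le lN .
\end{equation}
In particular $m_0=\Theta(N)$.

By K\"onig's edge-coloring theorem, the edges split into
$t=\lfloor r/(Q-1)\rfloor$ matchings. Exchanging colors along alternating paths
makes their sizes differ by at most one. Discard fewer than $n_0$ edges from
each matching so that its size is a multiple of $n_0$. Call the results
$\Pi_1,\dots,\Pi_t$, and identify them with their $M\times N$ matrices. Then
$|\Pi_j|=\Theta(N)$. Modulo two, $\sum_j\Pi_j$ agrees with $H_0$ on the inner
rows and columns, except in $O(\sqrt N)$ entries.

\medskip\noindent\emph{Step 2: Cancellation.}
For each $j$, independently, take a direct sum of $|\Pi_j|/n_0$ copies of $J$
and a uniformly random bijection from its diagonal positions to the edges of
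$\Pi_j$. This places the direct sum on the rows and columns covered by $\Pi_j$.
We obtain an $M\times N$ matrix $J_j$ that contains $\Pi_j$ and has rank at most
$q^{-\gamma_0}|\Pi_j|$.

Let $B_j=J_j-\Pi_j$. Let $G_1$ be the multigraph formed by the union of the
$B_j$, with the edges of $B_j$ given color $j$. Its column degrees are at most
$l$ and its row degrees are at most $r$. Its matrix modulo two is
\begin{equation}\label{eq:cancel}
\sum_jB_j=\sum_j\Pi_j+\sum_jJ_j,\qquad\text{where}\qquad
\rank\sum_jJ_j\le\frac{l\,q^{-\gamma_0}}{Q-1}\,N .
\end{equation}

We count the cycles of $G_1$ of length $m\le\Gamma$, including pairs of parallel
edges. There are at most $(tN)^m$ candidates with colored edges. Fix one, and
suppose that it has $m_j$ edges of color $j$. Contract the matching $\Pi_j$, so
that these become edges on the vertex set $\Pi_j$. They can all belong to $B_j$
only if they then form a forest, since otherwise $J_j$ would have a cycle of
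length at most $2\Gamma<n$.

Suppose that this forest has $v\le2m_j$ non-isolated vertices. It has $v-m_j$
components, and the contracted direct sum has degrees below $2Q$. So the forest
has at most $|\Pi_j|^{v-m_j}(2Q)^{m_j}$ embeddings, among at least
$(|\Pi_j|/2)^v$ equally likely placements. It is therefore present with
probability at most $(8Q/|\Pi_j|)^{m_j}$. The colors are independent and
$|\Pi_j|=\Theta(N)$, so the expected number of cycles of length $m$ is at most
$O(1)^m$.

For small $\theta$, the sum of these bounds over $m\le\Gamma$ is at most
$\sqrt N$. Fix an outcome with at most $\sqrt N$ such cycles, and delete one
edge from each. We obtain a simple graph of girth at least $\Gamma$. By
(\ref{eq:edges}) it has at least $alr-2QN-O(\sqrt N)$ edges, all between inner
vertices.

\medskip\noindent\emph{Step 3: Completing the degrees.}
Call a column \emph{deficient} if its degree is below $l$, and a row deficient
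if its degree is below $r$. The inner columns lack at most $2QN+O(\sqrt N)$
edges in total, and so do the inner rows. Repeatedly join a deficient inner
vertex to a far deficient free vertex on the other side. The free vertices on
each side have room for at least $3QN$ edges, so $\Omega(N)$ of them remain
deficient throughout. A far one is thus always available, and we can continue
until no inner vertex is deficient.

Next, join deficient free rows to far deficient free columns for as long as
possible. The two sides always lack the same number of edges. When this process
stops, every deficient column is close to every deficient row, so only
$O(\sqrt N)$ edges are missing. None of these additions creates a cycle shorter
than $\Gamma$.

While a deficient row $i$ and a deficient column $j$ remain, choose an edge
$(i',j')$ far from both, and replace it by $(i,j')$ and $(i',j)$. Any new cycle
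contains either an old path between far vertices, or an old path from $i'$ to
$j'$ that avoids the removed edge. Hence the girth stays at least $\Gamma$.

The result is an $(l,r)$-regular matrix $H_1$. The difference
$H_1-H_0-\sum_jJ_j$ is supported on the free rows and columns, except for
$O(\sqrt N)$ entries. By (\ref{eq:par}) and (\ref{eq:cancel}),
\[
\rank(H_1-H_0)\le l^{-\gamma}N/2 .
\]
In particular the left kernel of $H_1$ has dimension at most $l^{-\gamma}N/2$.

\medskip\noindent\emph{Step 4: Restoring the rank.}
Let $H'$ be $(l,r)$-regular with girth at least $\Gamma$, and suppose that its
left kernel has dimension greater than $3\sqrt N$. Call two rows equivalent if
every vector of the left kernel takes the same value on them. Define equivalence
of columns in the same way from the right kernel. Each relation has more than
$3\sqrt N$ classes, since $N>M$.

We claim that there are two far edges whose rows are inequivalent and whose
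columns are inequivalent. Suppose not, and fix an edge $(i,j)$. More than
$\sqrt N$ edges far from it have a row inequivalent to $i$. By assumption their
columns are equivalent to $j$. Similarly, some edge far from $(i,j)$ has a column
inequivalent to $j$, and hence a row equivalent to $i$. One of the former edges
is far from this last edge, and that pair contradicts the assumption.

Let $(i,j)$ and $(i',j')$ be two edges as in the claim. Replace them by $(i,j')$
and $(i',j)$. As in Step~3, the girth stays at least $\Gamma$. In terms of unit
vectors, we have added $(e_i+e_{i'})(e_j+e_{j'})^{\mathsf T}$ to $H'$. By
inequivalence, the first factor is outside the column space and the second is
outside the row space. The rank therefore increases by one.

Starting from $H_1$, at most $l^{-\gamma}N/2$ such exchanges produce a matrix
$H$ satisfying (i) and (ii). Each exchange has rank one, so (iii) holds as well.
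\end{proof}

\section{Matrices of Large Girth and Small Rank}\label{sec5}
This section proves Proposition~\ref{prop1}. The matrix $J$ will be the
incidence matrix of certain points and curves on an algebraic variety. The
points are so numerous that the girth is large. Nevertheless, almost all
functions on the points sum to zero along every curve.

\subsection{Points and Lines}
Let $q=2^m\ge4$, $Q=q^2$, $n\ge2$, and let $k$ be the algebraic closure of
$\F_2$. For a $k$-algebra $\mathcal B$, let $\sigma$ act on
$\mathcal B[u]/(u^n)$ by raising each coefficient to the $q$th power and fixing
$u$. On matrices it acts entrywise. Choose $\xi\in\F_Q\setminus\F_q$, and put
\[
\lambda=\frac{1+\xi u}{1+\xi^qu},\qquad
\Lambda=\begin{pmatrix}\lambda I_4&0\\0&I_4\end{pmatrix}.
\]
Then $\lambda^\sigma=\lambda^{-1}$, and $\lambda-1$ is $u$ times a unit.

Let $\mathcal X$ be the affine variety of pairs $(h,g)$, where $h\in\SL_8$ and
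$g=I+g_1u+\dots+g_{n-1}u^{n-1}$ is an $8\times8$ matrix satisfying
\begin{equation}\label{eq:lang}
g^\sigma=P(h)\,g,\qquad P(h)=h^{-1}\Lambda h .
\end{equation}
Write $P(h)=I+\sum_{j\ge1}P_ju^j$ and $g_0=I$. Then (\ref{eq:lang}) reads
\begin{equation}\label{eq:AS}
g_i^\sigma+g_i=\sum_{j=1}^iP_jg_{i-j},\qquad 1\le i<n .
\end{equation}
This is a tower of Artin--Schreier equations. So the coordinate ring
$\mathcal S$ of $\mathcal X$ is free and \'etale over the coordinate ring
$\mathcal R$ of $\SL_8$. In particular $\mathcal S$ is smooth, and is a finite
product of normal domains.

Let $G$ be the group of $8\times8$ matrices over $\F_q[u]/(u^n)$ that are
congruent to $I$ modulo $u$. It is a $2$-group of order $q^{64(n-1)}$. It acts on
$\mathcal X$ by $g\mapsto g\omega$, simply transitively on each fiber over
$\SL_8(k)$.

We identify $(h,g)$ with the matrix $z=hg$, from which $h$ is recovered by
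reduction modulo $u$. Our set of \emph{points} is
\[
E=\{(h,g)\in\mathcal X(k):h\in\SL_8(\F_q)\},\qquad
|E|=|\SL_8(\F_q)|\,|G|\le q^{64n}.
\]
Each $z\in E$ satisfies $z^\sigma=\Lambda z$.

For $\alpha\in\F_Q$, consider the map
\[
A_\alpha=\binom{\alpha}{1}\begin{pmatrix}1&\alpha\end{pmatrix}
\]
on $\F_Q^2\cong\F_q^4$, and regard it as a $4\times4$ matrix over $\F_q$. Since
$(1\ \ \alpha)\binom{\beta}{1}=\alpha+\beta$, we have $A_\alpha^2=0$, while any
product of these matrices with distinct consecutive indices is nonzero. Define
\[
V_\alpha(c)=I+\begin{pmatrix}0&(c^q+\lambda^{-1}c)A_\alpha\\
(c^q+\lambda c)A_\alpha&0\end{pmatrix},\qquad
K_\alpha=\begin{pmatrix}0&A_\alpha\\A_\alpha&0\end{pmatrix}.
\]
The map $c\mapsto V_\alpha(c)$ is an injective homomorphism on $(k,+)$, and
$V_\alpha(c)\equiv I+(c^q+c)K_\alpha$ modulo $u$.

\begin{lemma}\label{lem:line}
If $z\in E$ lies over $h$, then $c\mapsto V_\alpha(c)z$ is a polynomial curve in
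$\mathcal X$, lying over $\{I+(c^q+c)K_\alpha\}h$.
\end{lemma}
\begin{proof}
Put $D=I+(c^q+c)K_\alpha$, so that $D^{-1}=D$ and $\det D=1$. The matrix
$V_\alpha(c)z$ corresponds to the pair $(Dh,\ h^{-1}DV_\alpha(c)z)$. Since
$h^\sigma=h$ and $z^\sigma=\Lambda z$, equation (\ref{eq:lang}) for this pair
reduces to $(DV_\alpha(c))^\sigma=D\Lambda V_\alpha(c)\Lambda^{-1}$. Both sides
are equal to
\[
I+c^q\begin{pmatrix}0&(1+\lambda)A_\alpha\\(1+\lambda^{-1})A_\alpha&0
\end{pmatrix}.\qedhere
\]
\end{proof}

For $c\in\F_Q$ we have $c^q+c\in\F_q$, so $V_\alpha(c)z\in E$. Call the set
$\{V_\alpha(c)z:c\in\F_Q\}$ a \emph{line} of direction $\alpha$. For each of the
$Q$ directions, the lines partition $E$ into sets of size $Q$. Let $J$ be the
line--point incidence matrix. It is square of size $n_0=|E|$, with $Q$ ones in
each row and each column.

\subsection{Girth}
A cycle of length $2t$ in $J$ yields an identity
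\[
V_{\alpha_t}(c_t)\cdots V_{\alpha_1}(c_1)=I
\]
over $k[u]/(u^n)$, where all $c_i$ are nonzero and consecutive directions are
distinct. Regard $\lambda$ as an indeterminate, and call the product
$\Phi(\lambda)$.

We first show that $\Phi\ne I$. Put $\lambda=s^2$ and conjugate by
$\operatorname{diag}(sI_4,I_4)$. The off-diagonal blocks of $V_\alpha(c)$ become
$(sc^q+s^{-1}c)A_\alpha$ and $(s^{-1}c^q+sc)A_\alpha$. The coefficient of $s^t$
in the conjugated product is therefore
\[
\left\{\begin{pmatrix}0&c_t^q\\c_t&0\end{pmatrix}\cdots
\begin{pmatrix}0&c_1^q\\c_1&0\end{pmatrix}\right\}
\otimes(A_{\alpha_t}\cdots A_{\alpha_1})\ne0 .
\]
Thus $\lambda^t\{\Phi(\lambda)-I\}$ is a nonzero polynomial matrix of degree at
most $2t$. It vanishes in $k[u]/(u^n)$, so it is divisible by $(\lambda-1)^n$.
Hence $2t\ge n$, and the girth of $J$ is at least $n$.

\subsection{A Function of Bounded Growth}
A \emph{valued point} is a point $(h,g)$ of $\mathcal X$ over a field
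$\Omega\supset k$ that is complete for a non-archimedean absolute value. For a
matrix over $\Omega[u]/(u^n)$, let $\|\cdot\|$ be the largest absolute value of
any coefficient of any entry. This norm is submultiplicative. Nonzero elements
of $k$ have absolute value one, and $\det h=1$. Therefore
\begin{equation}\label{eq:height}
\|h\|\ge1,\qquad \|P(h)^{\pm1}\|\le\|h\|^8 ,
\end{equation}
uniformly in $q$ and $n$.

We say that $f\in\mathcal S$ has \emph{growth at most $d$}, where $d\ge0$, if
$|f(h,g)|\le\|h\|^d$ at every valued point. Induction in (\ref{eq:AS}) gives
$\|g_i\|\le\|h\|^8$. So every $f\in\mathcal S$ has finite growth, and
$|f(h,g)|\le1$ whenever $\|h\|=1$.

For an $8\times8$ matrix $K$ over $\F_2$ with $K^2=0$, let $\partial_K$ be the
derivation of $\mathcal R$ along the flow $h\mapsto h(I+\varepsilon K)$. Since
$\mathcal S$ is \'etale over $\mathcal R$, it extends uniquely to $\mathcal S$,
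and the extension commutes with $G$.

\begin{lemma}\label{lem:der}
If $f$ has growth at most $d$, then $\partial_Kf$ has growth at most $d+24$.
\end{lemma}
\begin{proof}
Let $(h,g)$ be a valued point. We may assume that $\rho=\|h\|>1$. Choose
$\tau\in\Omega$ with $|\tau|=\rho^{-24}$, for instance a power of an entry of
$h$. Let $\mathcal T$ be the ring of power series in $\varepsilon$ over $\Omega$
whose coefficients tend to zero. It is complete for the norm given by the
largest coefficient. This norm is multiplicative, so $\mathcal T$ embeds
isometrically in a complete valued field.

Put $h'=h(I+\tau\varepsilon K)$, $P=P(h)$ and $P'=P(h')$. Then $\|h'\|=\rho$.
Since $P'=(I+\tau\varepsilon K)P(I+\tau\varepsilon K)$, we also have
$\|P'-P\|\le\rho^{-16}$. Consider the map
\[
\Psi(\zeta)=P'^{-1}(I+\zeta^\sigma)P-I
\]
on the matrices $\zeta$ over $\mathcal T[u]/(u^n)$ with $\zeta\equiv0$ modulo
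$u$ and $\|\zeta\|\le\rho^{-8}$. By (\ref{eq:height}) we have
$\|\Psi(0)\|\le\rho^{-8}$. Since $q\ge4$,
\[
\|\Psi(\zeta)-\Psi(\zeta')\|\le\rho^{16}\|\zeta-\zeta'\|^q
\le\rho^{-8}\|\zeta-\zeta'\| .
\]
Thus $\Psi$ is a contraction of this set. Its fixed point $\zeta$ vanishes at
$\varepsilon=0$, because all iterates of $0$ do.

Put $g'=(I+\zeta)g$. Then $g'^\sigma=(I+\zeta^\sigma)Pg=P'g'$. So $(h',g')$ is a
valued point with coordinates in $\mathcal T$, and it reduces to $(h,g)$ at
$\varepsilon=0$. Consequently all coefficients of the power series $f(h',g')$
have absolute value at most $\rho^d$. The coefficient of $\varepsilon$ is
$\tau(\partial_Kf)(h,g)$. Indeed, both expressions are derivations from
$\mathcal S$ to $\Omega$, and they agree on $\mathcal R$. The lemma follows.
\end{proof}

Define the trace by $(\Tr f)(h,g)=\sum_{\omega\in G}f(h,g\omega)$. The point of
the next lemma is that $C$ does not depend on the size of the covering.

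\begin{lemma}\label{lem:trace}
There is an absolute integer $C$ such that, for all $q\ge4$ and $n\ge2$, some
$f\in\mathcal S$ has $\Tr f=1$ and growth at most $C$.
\end{lemma}
\begin{proof}
We construct an operator that turns every function into a square. Let
$\mathcal D$ be the ring of operators on $\mathcal S$ generated by $\mathcal R$
and the $\partial_K$. In terms of matrix units, the square-zero matrices
$E_{ij}$ and $E_{ii}+E_{ij}+E_{ji}+E_{jj}$, with $i\ne j$, span the matrices of
trace zero. Hence the $\partial_K$ generate the $\mathcal R$-module of
derivations of $\mathcal R$.

Let $\Delta_j$ be the cofactor of $h_{1j}$. Where $\Delta_j\ne0$, the other $63$
entries $x_1,\dots,x_{63}$ of $h$ are coordinates on $\SL_8$. The ring
$\mathcal S[1/\Delta_j]$ is \'etale over $k[x_1,\dots,x_{63}]$. So each of its
elements has the form
\[
\sum_{T\subset\{1,\dots,63\}}f_T^2\prod_{\nu\in T}x_\nu ,
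\qquad f_T\in\mathcal S[1/\Delta_j].
\]
The operator $\Theta_j=\prod_\nu(1+x_\nu\,\partial/\partial x_\nu)$ sends this
element to $f_\emptyset^2$, and $\Theta_j1=1$.

For a large enough $\mu\ge1$, all the operators $\Delta_j^{2^\mu}\Theta_j$ lie
in $\mathcal D$. Put
\[
\Theta=\sum_{j=1}^8(h_{1j}\Delta_j)^{2^\mu}\Theta_j\in\mathcal D .
\]
Since $\sum_jh_{1j}\Delta_j=1$, we have $\Theta1=1$. For $f\in\mathcal S$, the
element $\Theta f\in\mathcal S$ is a square after inverting
$\Delta_1\cdots\Delta_8$. By normality it is a square in $\mathcal S$. Moreover
$\Theta$ commutes with $G$.

The expression of $\Theta$ in terms of polynomials in $h$ and the $\partial_K$
involves only $\SL_8$ over $\F_2$. It does not depend on $q$ or $n$. By
Lemma~\ref{lem:der}, $\Theta$ therefore increases growth by at most an absolute
integer $C_0$.

Now let $f_0$ be the product of the $(q-1)$th powers of all entries of
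$g_1,\dots,g_{n-1}$. Given $h,g_1,\dots,g_{i-1}$, the solutions $g_i$ of
(\ref{eq:AS}) form a coset of the matrices over $\F_q$. Also
$\sum_{a\in\F_q}(x+a)^{q-1}=1$ for every $x$. Summing successively over
$g_{n-1},\dots,g_1$ gives $\Tr f_0=1$.

Define $f_{i+1}=(\Theta f_i)^{1/2}$. If $\Tr f_i=1$, then
\[
(\Tr f_{i+1})^2=\Tr\Theta f_i=\Theta\Tr f_i=1,
\]
so $\Tr f_{i+1}=1$. If $f_i$ has growth at most $d$, then $f_{i+1}$ has growth
at most $(d+C_0)/2$. After finitely many steps the growth is at most $C=C_0+1$.
\end{proof}

\subsection{Rank}
Take $f$ from Lemma~\ref{lem:trace}, and put $f_\omega(h,g)=f(h,g\omega)$ for
$\omega\in G$. Each $f_\omega$ has growth at most $C$.

On any fiber, $f$ can be viewed as an element of the group algebra $k[G]$ with
coefficient sum $1$. The group algebra of a $2$-group in characteristic two is
local, so this element is a unit. Hence \emph{the $f_\omega$ form a basis of the
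functions on every fiber.}

Fix $\omega$, a direction $\alpha$, and a point $z\in E$ over $h$. By
Lemma~\ref{lem:line}, $F(c)=f_\omega(V_\alpha(c)z)$ is a polynomial in $c$. View
the curve as a valued point over $k((1/c))$. Its component in $\SL_8$ has norm
$|c|^q$, so $\deg F\le Cq$.

The polynomial $\sum_{a\in\F_q}F(c+a)$ is invariant under translation by $\F_q$.
It therefore equals $F_1(c^q+c)$ for a polynomial $F_1$ of degree at most $C$.
The map $c\mapsto c^q+c$ sends $\F_Q$ onto $\F_q$ with kernel $\F_q$. For every
$\phi\in\mathcal R$ we thus obtain
\begin{equation}\label{eq:sum}
\sum_{c\in\F_Q}(\phi f_\omega)(V_\alpha(c)z)
=\sum_{a\in\F_q}F_1(a)\,\phi\big((I+aK_\alpha)h\big).
\end{equation}
The right side no longer involves $n$. We show that it vanishes for almost all
monomials $\phi$, by the digit argument used for lifted codes~\cite{GKS}.

Let $x_1,\dots,x_{63}$ be the entries of $h$ other than $h_{11}$, and consider
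the $q^{63}$ monomials $\phi=\prod_\nu x_\nu^{d_\nu}$ with $0\le d_\nu<q=2^m$.
Fix an absolute integer $b$ with $2^b>2(63+C)$. Call $\phi$ \emph{good} if, for
some $j\in\{b,2b,\dots\}$ with $j\le m$, the binary digits in positions
$j-b,\dots,j-1$ of all $63$ exponents are zero. The fraction of monomials that
are not good is
\[
\beta=(1-2^{-63b})^{\lfloor m/b\rfloor}.
\]

Let $\phi$ be good, with $j$ as above. Each exponent has the form
$d_\nu=d_\nu'+2^jd_\nu''$ with $0\le d_\nu'<2^{j-b}$. The entries of
$(I+aK_\alpha)h$ are affine in $a$, and the $2^j$th power of an affine function
is a polynomial in $a^{2^j}$. So the summand on the right side of (\ref{eq:sum})
is a linear combination of powers $a^d$ with
\[
d=d'+2^jd'',\qquad 0\le d'\le63\cdot2^{j-b}+C,\qquad d\le63(q-1)+C .
\]
The sum of $a^d$ over $\F_q$ vanishes unless $d=s(q-1)$ for an integer $s\ge1$.
In that case $s\le63+C$, and $2^j$ divides $d'+s$ because it divides $q$. This is
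impossible, since
\[
0<d'+s\le2(63+C)2^{j-b}<2^j .
\]
Hence (\ref{eq:sum}) vanishes. In other words, for every good $\phi$ and every
$\omega\in G$, the restriction of $\phi f_\omega$ to $E$ lies in the kernel of
$J$ over $k$.

It remains to count these functions. On the set of $h\in\SL_8(\F_q)$ with
$\Delta_1\ne0$, the entries $x_\nu$ determine $h$. So the $q^{63}$ monomials span
all functions on that set, whose size is
\[
|\mathrm{GL}_7(\F_q)|\,q^{14}\ge(1-2/q)\,q^{63}.
\]
The good monomials therefore span a space of functions on $\SL_8(\F_q)$ of
dimension at least $(1-2/q-\beta)q^{63}$. Since the $f_\omega$ form a basis on
each fiber, the products $\phi f_\omega$ span a space of $|G|$ times that
dimension on $E$.

Finally, $|\SL_8(\F_q)|\le q^{63}$, and rank is unchanged by field extension. We
conclude that, for large $q$,
\[
\rank J\le(2/q+\beta)\,|E| .
\]
Here $\beta=O(q^{-\gamma_1})$ for an absolute constant $\gamma_1>0$. Taking
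$\gamma_0=\min(\gamma_1,1)/2$ completes the proof of
Proposition~\ref{prop1}.\hfill$\square$

\medskip
Does the overshoot also occur at small degrees? The digit argument needs
$\log q$ to be very large compared with $C$, so our method says nothing about
this. In particular, we do not know whether every tree-like sequence of
$(3,6)$-regular codes has the MAP threshold of the random ensemble.

\end{document}
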